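# Optimal Conditioning of Unlabeled Sensing on Subspace Arrangements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Tsakiris proved that $2k$ generic linear measurements, received in unknown order, determine every $k$-sparse vector of $\mathbb R^n$, and that recovery in a single subspace is locally stable. We determine how much stability the best possible matrix can offer. Let $n\ge k^2$ and $h=k\log(en)$. With $m\ge Ch$ measurements, of which $\ell\le m/2$ are lost, the least condition number is, up to absolute constants,
$$1+\frac{h}{\log\big(2+\frac{m}{h+\ell}\big)}.$$
With fewer measurements, down to a constant multiple of $k$, it is of order $m\,n^{\Theta(k/m)}$. For all $k\le n$ and without losses, a bounded condition number takes $(en/k)^{\Theta(k)}$ measurements, whereas $O(k\log(en/k))$ suffice in compressed sensing and real phase retrieval. The optimal matrices repeat Gaussian rows with geometrically growing multiplicities, and the construction applies to any subspace arrangement. For a single $n$-dimensional subspace at a large fixed redundancy $m/n$, a Diophantine argument gives a further obstruction, and the least condition number is $n^{1+\Theta(n/m)}$. The bounds also hold for unsigned unlabeled sensing.

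**Keywords:** homomorphic sensing, unlabeled sensing, sparse recovery, condition number, metric entropy.

## 1. Introduction

### 1.1. The stable homomorphic sensing property

Let $\mathcal X\ne\{0\}$ be a finite union of linear subspaces of $\mathbb R^n$ and let $A\in\mathbb R^{m\times n}$. Let $\mathcal S_{r,m}$ be the set of $r\times m$ matrices whose rows are distinct standard basis vectors, in any order. In unlabeled sensing one observes
$$\overline y=S^*Ax^*+\epsilon,\qquad x^*\in\mathcal X,\quad S^*\in\mathcal S_{r,m},$$
and wants $x^*$. Throughout, $\ell:=m-r$ is the number of lost measurements and $\|\cdot\|$ is the Euclidean norm. Put
$$\rho(y,y'):=\min_{S,S'\in\mathcal S_{r,m}}\|Sy-S'y'\|,\qquad \delta(x,x'):=\|x-x'\|.$$
The homomorphic sensing property of [1, 2] says that $\rho(Ax,Ax')>0$ for distinct $x,x'\in\mathcal X$. If the signs of the measurements are also unknown, one uses instead
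$$\rho_\pm(y,y'):=\rho(|y|,|y'|)\le\rho(y,y'),\qquad \delta_\pm(x,x'):=\min\{\|x-x'\|,\|x+x'\|\},$$
with absolute values taken entrywise. We study the quantitative form of these properties.

**Definition 1 (condition number).** Let $\beta(A)$ be the least number with $\|A(x-x')\|\le\beta(A)\|x-x'\|$ for all $x,x'\in\mathcal X$. Set
$$\operatorname{cond}(A):=\beta(A)\sup_{x,x'\in\mathcal X,\ \delta(x,x')>0}\frac{\delta(x,x')}{\rho(Ax,Ax')},$$
with value $\infty$ if a denominator vanishes. Define $\operatorname{cond}_\pm(A)$ in the same way from $\rho_\pm$ and $\delta_\pm$.

Both numbers are at least $1$, as one sees by taking $x'=0$. The condition number is the best possible noise amplification, up to a factor of two. Indeed, let $\beta(A)=1$. A least squares solution
$$(\hat S,\hat x)\in\operatorname*{argmin}_{S\in\mathcal S_{r,m},\ x\in\mathcal X}\|\overline y-SAx\|\tag{1}$$
satisfies $\rho(A\hat x,Ax^*)\le2\|\epsilon\|$, so $\|\hat x-x^*\|\le2\operatorname{cond}(A)\|\epsilon\|$. Conversely, if some decoder always has error at most $\lambda\|\epsilon\|$, then applying it to the midpoint of $SAx$ and $S'Ax'$ shows that $\operatorname{cond}(A)\le\lambda$.

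Our question is how small the condition number can be made by the choice of $A$. Table 1 lists the answers.

| Result | Content |
|---|---|
| Theorem 1 | a lower bound for every arrangement and every matrix |
| Theorem 2 | well-conditioned matrices for every arrangement |
| Theorem 3 | a stronger lower bound for a subspace at small redundancy |
| Theorem 4 | the optimal condition number for $k$-sparse vectors |
| Theorem 5 | two-sided bounds for $\mathbb R^n$ |

*Table 1: The main results.*

### 1.2. Examples and related work

Let $\Sigma_k\subset\mathbb R^n$ be the set of $k$-sparse vectors. In compressed sensing, where the labels are known, $2k$ generic measurements give unique recovery on $\Sigma_k$, and $O(k\log(en/k))$ Gaussian measurements give a bounded condition number [4]. The same two counts suffice in sparse real phase retrieval, where only the signs are unknown. The second count follows there from the strong restricted isometry property of [5].

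For unlabeled sensing, Unnikrishnan, Haghighatshoar and Vetterli [3] proved that $r\ge2n$ gives unique recovery on $\mathbb R^n$ for generic $A$. Peng and Tsakiris [1, Theorem 5] proved that $r\ge2k$ suffices on $\Sigma_k$, with or without signs. One argument in [1] covers both phase retrieval and unlabeled sensing, with the same number of measurements. We show that the numbers of measurements needed for stability in these two problems are exponentially far apart.

### 1.3. Existing stability theory

Local stability of (1) as the noise tends to zero was proved in [3], where global stability was left open. Theorem 3 of [1] is a non-asymptotic version: for a single subspace, the error is linear in $\epsilon$ when $\|\epsilon\|$ is below an explicit threshold. That threshold depends on the signal, and its size is not estimated there.

The quantitative literature mostly concerns a matrix with independent entries, random noise and one signal. Thresholds for recovering the permutation are found in [6, 7]. Hsu, Shi and Sun [8] give lower bounds on the signal-to-noise ratio (SNR) for estimating the signal. Gong, Wu and Xu [9] locate the estimation threshold at noise variance of order $1/(n\log n)$ when $n=o(\log m/\log\log m)$, and they also treat detection of sparse signals. Zhang and Li [10] show that the permutation and the support of a sparse signal can be recovered when $m\gtrsim k\log n$ and $\log\mathrm{SNR}\gtrsim\log m+\frac km\log\frac{en}k$, with a converse of the same form. Theorem 4 ii) below has a similar shape. Haghighatshoar and Caire [11] prove a restricted isometry property for selections that preserve the order.

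These results do not limit what a specially designed matrix can do for signal recovery. Ours are uniform over signals and noise vectors, and they optimize over all matrices.

Several ingredients come from elsewhere. Counting multisets is the basic converse argument for permutation channels [12]. We refine it with the Birman–Solomjak entropy bound for monotone functions [13] and a dyadic decomposition of the kind used in isotonic regression [14]. Encoding labels by repeating rows appears, without noise, in a footnote of [3]. Geometric weights were used by Kloeckner [15] to embed products into Wasserstein spaces. Theorem 3 starts from Dirichlet's box argument for Bohr sets [16, Chapter 4].

## 2. Main Results

The letters $c,C$ denote suitable positive absolute constants, which may differ between occurrences. Logarithms are natural. For fixed $m,\ell$ and real $\kappa\ge1$, put
$$\Phi(\kappa):=\min\{\kappa,m\}\,\log\Big(2+\frac\kappa m+\frac m{\kappa+\ell}\Big).$$
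When $\ell=0$ and $\kappa$ is an integer, $\Phi(\kappa)$ is within constant factors of $\log\binom{m+\kappa}{m}$, the logarithm of the number of multisets of size $m$ on $\kappa+1$ letters.

### 2.1. A lower bound for every matrix

Let $H(\mathcal X)$ be the logarithm of the largest number of points of $\mathcal X$ with norms in $[1/2,1]$ and pairwise $\delta_\pm$-distances at least $1/8$.

**Theorem 1 (lower bound).** *Let $1\le r\le m$ and $\kappa\ge1$, and suppose that $H(\mathcal X)>C\Phi(\kappa)$. Then for every $A$ with $\beta(A)\le1$ there are $x,x'\in\mathcal X$ with norms in $[1/2,1]$ such that*
$$\delta_\pm(x,x')\ge\frac18,\qquad\rho(Ax,Ax')\le\frac1{16\kappa}.$$
*In particular, $\operatorname{cond}(A)$ and $\operatorname{cond}_\pm(A)$ are at least $2\kappa$ for every $A$.*

### 2.2. Stable sensing of a subspace arrangement

The same function $\Phi$ gives a sufficient condition.

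**Theorem 2 (construction).** *Let $\mathcal X$ be a union of $s$ subspaces of dimension at most $d$. Suppose that $r\ge m/2$, $m\ge Cd$, $\kappa\ge1$ and*
$$\Phi(\kappa)\ge C\big(\log s+d\log(2\min\{\kappa,d\})\big).\tag{2}$$
*Then some $A\in\mathbb R^{m\times n}$ with $\beta(A)\le1$ has $\operatorname{cond}(A)\le C\kappa$ and $\operatorname{cond}_\pm(A)\le C\kappa$. If $\kappa\le m$, it also satisfies*
$$\rho(Ax,Ax')\ge c\min\{\|x-x'\|,\ \|x\|/\kappa\}\qquad\text{for all }x,x'\in\mathcal X.\tag{3}$$

For $\kappa\ge m/3$ the matrix is Gaussian. For smaller $\kappa$ it has $L$ levels of about $\kappa$ distinct Gaussian rows each. From one level to the next, the rows are repeated twice as often and divided by $\sqrt2$. Every distinct row then carries the same expected energy. On a logarithmic scale, the magnitudes of the measurements spread over an interval of length about $L$, with about $\kappa$ of them per unit length. So most of them can be told apart at relative precision of order $1/\kappa$.

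### 2.3. A single linear subspace

Theorem 1 charges about $d$ for a $d$-dimensional subspace, while (2) charges up to $d\log d$. The next result shows that this logarithm cannot be removed from (2).

**Theorem 3 (small redundancy).** *Suppose that $\mathcal X$ contains a subspace of dimension $d\le m$, and put $t:=d\sqrt{d/m}$. Then for every $r$ and every $A$, both $\operatorname{cond}(A)$ and $\operatorname{cond}_\pm(A)$ are at least $c\,t^{1+d/(2m)}$.*

For fixed $m/d$ this bound is superlinear in $d$, whereas Theorem 2 without the logarithm would give a linear upper bound.

### 2.4. Applications

Let $\kappa^*$ be the infimum of $\operatorname{cond}(A)$ over $A\in\mathbb R^{m\times n}$. Theorems 4 and 5 hold, with the same proofs, for the infimum of $\operatorname{cond}_\pm(A)$. Put
$$\Psi(h):=1+\frac h{\log\big(2+\frac m{h+\ell}\big)}.$$

**Theorem 4 (sparse unlabeled sensing).** *Let $\mathcal X=\Sigma_k$, $r\ge m/2$ and $h:=k\log(en)$.*

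*i) If $n\ge k^2$ and $m\ge\max\{Ck,h\}$, then $c\,\Psi(h)\le\kappa^*\le C\,\Psi(h)$.*

*ii) If $n\ge k^2$ and $Ck\le m\le h$, then $c\,m\,e^{ch/m}\le\kappa^*\le C\,m\,e^{Ch/m}$.*

*iii) Let $k\le n$ be arbitrary and $C\le\kappa\le ck\log(en/k)$. Then*
$$\kappa^*\le\kappa\ \Rightarrow\ m\ge(\kappa+\ell)\Big(\frac{en}k\Big)^{ck/\kappa},\qquad m\ge(\kappa+\ell)\Big(\frac{\kappa n}k\Big)^{Ck/\kappa}\ \Rightarrow\ \kappa^*\le\kappa.$$

For example, let $n\ge k^2$ be large and $\ell=0$. With $Ck\log n$ measurements, $\kappa^*$ is of order $k\log n$, and a Gaussian matrix attains this order. With $n^a$ measurements, for any fixed $a\ge1$, it is still of order $k$. It becomes bounded only at $m=n^{\Theta(k)}$. If instead a fixed fraction, at most one half, of the measurements is lost, then $\kappa^*$ remains of order $k\log n$ however large $m$ is.

**Theorem 5 (unlabeled sensing).** *Let $\mathcal X=\mathbb R^n$ with $n\ge16$, and let $r\ge m/2$.*

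*i) If $m\ge Cn\log(en)$, then $c\,\Psi(n)\le\kappa^*\le C\,\Psi(n\log(en))$.*

*ii) If $Cn\le m\le\frac{n\log n}{4\log\log n}$, then $c\,n^{1+n/(4m)}\le\kappa^*\le C\,n^{1+Cn/m}$.*

By Theorem 4 iii) with $k=n$ and $\ell=0$, global stability on $\mathbb R^n$ with a dimension-free constant takes $e^{\Theta(n)}$ measurements. This is a quantitative answer to the question in [3].

The last statement shows how large the noise threshold in a local result such as [1, Theorem 3] can be made, uniformly in the signal.

**Corollary 1 (radius of local stability).**

*i) For the matrix of Theorem 2 with $\kappa\le m$, every solution of (1) satisfies $\|\hat x-x^*\|\le C\|\epsilon\|$ whenever $\|\epsilon\|<c\|x^*\|/\kappa$.*

*ii) Under the hypotheses of Theorem 1, for every $A$ with $\beta(A)\le1$ and every decoder, there are $x^*\ne0$, $S^*$ and $\epsilon$ with $\|\epsilon\|\le\|x^*\|/(16\kappa)$ for which the error is at least $\|x^*\|/16$.*

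**Remark 1.** Some cases remain open. The two bounds in Theorem 5 i) can differ by a factor $O(\log n\log\log n)$. The upper bounds do not cover $r<m/2$ or $2k\le m<Ck$. We make no claim about efficient decoding.

## 3. Preliminaries

We write $[N]=\{1,\dots,N\}$. We use the standard volume bound: a $\zeta$-separated subset of the unit ball of a $d$-dimensional space has at most $(1+2/\zeta)^d$ points.

For every probability measure $Q$ on $\mathbb R$, the monotone functions $\mathbb R\to[0,1]$ can be covered by $\exp(C/\nu)$ balls of radius $\nu$ in $L_2(Q)$ [13, Theorem 2.7.5]. Taking $Q$ uniform on $[N]$ gives:

**Lemma 1.** *For $0<\nu\le1$, the nonincreasing sequences in $[0,M]^N$ can be covered by $\exp(C/\nu)$ Euclidean balls of radius $\nu M\sqrt N$.*

The next three lemmas are elementary and are proved in §5.

**Lemma 2.** *i) There are at most $(e^2(1+\kappa/b))^b$ nonincreasing sequences of $b$ nonnegative integers with sum at most $\kappa b$.*

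*ii) For $D>0$, there are at most $\exp(CD^{1/3})$ multisets of $m$ integers whose squares sum to at most $D$.*

**Lemma 3.** *$H(\mathbb R^n)\ge n\log2$ and $H(\Sigma_k)\ge\frac16k\log(en/k)$.*

**Lemma 4.** *Let $h,\kappa\ge1$ and $a>0$. There are $c_a,C_a>0$, depending only on $a$, such that:*

*i) $\Phi(\lambda\kappa)\le\lambda^2\Phi(\kappa)$ for all $\lambda\ge1$.*

*ii) If $\Phi(\kappa)\ge ah$, then $\kappa\ge c_a\Psi(h)$ when $h\le m$, and $\kappa\ge c_a\,m\,e^{ah/m}$ when $h\ge m$.*

*iii) $\Phi(me^{ah/m})\ge ah$. If $h\le m$, then $\Phi(\kappa')\ge ah$ for some $\kappa'\in[1,C_a\Psi(h)]$.*

## 4. Proofs

Theorems 1, 2 and 3 are proved independently of one another. The remaining results are deduced from them.

### 4.1. Proof of Theorem 1

The main step is the following proposition.

**Proposition 1.** *For $\kappa\ge1$, the unit ball of $\mathbb R^m$ can be partitioned into at most $\exp(C\Phi(\kappa))$ classes so that $\rho(y,y')\le1/(16\kappa)$ whenever $y,y'$ are in the same class.*

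Take $e^{H(\mathcal X)}$ points as in the definition of $H(\mathcal X)$. Their images under $A$ lie in the unit ball. There are more points than classes, so two images lie in the same class. The bound on the condition numbers follows by scaling $A$ to $\beta(A)=1$ and using $\delta\ge\delta_\pm$ and $\rho_\pm\le\rho$. ∎

#### 4.1.1. Proof of Proposition 1

By Lemma 4 i), it suffices to achieve $\rho\le6/\kappa$ within each class. Put $\ell'=\lfloor\ell/2\rfloor$ and
$$\mathcal M=\{u\in\mathbb R^m:u_1\ge\dots\ge u_m\ge0,\ \|u\|\le1\},\qquad\|u\|_*^2=\sum_{i>\ell'}u_i^2.$$
Let $y$ be in the unit ball. Splitting into positive and negative parts, its decreasing rearrangement has entries $u_i-v_{m+1-i}$ with $u,v\in\mathcal M$. Let $u',v'$ correspond to $y'$.

In both rearrangements select the $r$ entries with $\ell'<i\le\ell'+r$. These indices also satisfy $m+1-i>\ell'$. Hence
$$\rho(y,y')\le\|u-u'\|_*+\|v-v'\|_*.$$
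It is therefore enough to partition $\mathcal M$ into $\exp(C\Phi(\kappa))$ classes of $\|\cdot\|_*$-diameter at most $3/\kappa$.

*The largest entries.* Let $b_0=\min\{m,\lceil\kappa\rceil\}$, and record the integers $\lfloor\kappa\sqrt{b_0}\,u_i\rfloor$ for $i\le b_0$. Two vectors with the same record differ by at most $1/\kappa$ in norm on these coordinates. The integers are nonincreasing, and their sum is at most $\kappa b_0$ by Cauchy–Schwarz. By Lemma 2 i), the logarithm of the number of records is at most
$$b_0\big(2+\log(1+\kappa/b_0)\big)\le C\Phi(\kappa).$$
If $b_0=m$ we are done, so assume $b_0<m$. In particular $\kappa<m$.

*The other entries.* Only the indices beyond $b:=\max\{b_0,\ell'\}$ remain relevant to $\|\cdot\|_*$. We have $(\kappa+\ell)/4\le b<m$. Thus $L:=\lceil\log_2(m/b)\rceil$ satisfies $L\ge1$ and $\kappa L\le C\Phi(\kappa)$. For $0\le j<L$ set
$$I_j=(2^jb,2^{j+1}b]\cap[m],\qquad a_j=(2^jb)^{1/2}u_{2^jb},\qquad n_j=\lfloor\sqrt L\,a_j\rfloor+1.$$
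Monotonicity gives $a_0^2\le\sum_{i\le b}u_i^2$, and $a_j^2\le2\sum_{i\in I_{j-1}}u_i^2$ for $j\ge1$. So $\sum_ja_j^2\le2$ and $\sum_jn_j\le3L$. There are at most $\binom{3L}L\le8^L$ such tuples $(n_j)$ of positive integers. Record the tuple.

Given the tuple, the restriction of $u$ to $I_j$ is nonincreasing, has length at most $2^jb$, and takes values in $[0,n_j(L2^jb)^{-1/2}]$. Lemma 1 with $\nu=1/(\kappa n_j)$ covers these restrictions by $\exp(C\kappa n_j)$ balls of radius $1/(\kappa\sqrt L)$. For each $j$, record a ball that contains the restriction.

This gives at most $8^L\exp(3C\kappa L)$ further records. Two vectors with the same records differ by at most $2/\kappa$ in norm on the indices beyond $b$. Together with the first record, this is the required partition. ∎

### 4.2. Proof of Theorem 2

Let $K,L,w$ be positive integers with
$$wK(2^L-1)\le m,\qquad\ell\le\tfrac34wK.\tag{4}$$
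Put $N=KL$, and let the list $w_1,\dots,w_N$ contain each of $w,2w,\dots,2^{L-1}w$ exactly $K$ times. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^n$. Define $B\in\mathbb R^{m\times n}$ to have $w_i$ copies of the row
$$g_i^\top/\sqrt{Nw_i}$$
for each $i\in[N]$, and zeros in any remaining rows. Then $\|Bx\|^2=\frac1N\sum_i\langle g_i,x\rangle^2$.

**Proposition 2.** *There are absolute constants $\theta_0\in(0,1/6]$ and $C_0$ with the following property. Suppose that (4) holds, $0<\theta\le\theta_0$, and*
$$N\log(1/\theta)\ge C_0\big(\log s+d\log(K/\theta)\big).\tag{5}$$
*Then with probability at least $1/2$ we have $\beta(B)\le1/\theta$ and, for all $x,x'\in\mathcal X$,*
$$\rho(Bx,Bx')\ge\frac{\theta^2}6\min\Big\{\delta(x,x'),\ \frac{\max\{\|x\|,\|x'\|\}}K\Big\},\tag{6}$$
*together with the same inequality for $\rho_\pm$ and $\delta_\pm$.*

We prove this in §4.2.1. To deduce the theorem, we choose the parameters in two cases.

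If $\kappa\ge m/3$, take $K=m$, $L=w=1$ and $\theta=\theta_0(m/(3\kappa))^{1/3}$. Then (4) holds, and
$$\Phi(\kappa)\le m\log(5+\kappa/m)\le CN\log(1/\theta).$$

If $\kappa<m/3$, take
$$K=\lfloor\kappa\rfloor,\qquad w=\Big\lfloor\frac{4\ell}{3K}\Big\rfloor+1,\qquad L=\Big\lfloor\log_2\Big(1+\frac m{wK}\Big)\Big\rfloor,\qquad\theta=\theta_0.$$
Here $wK\le\frac43\ell+K\le m$, so $L\ge1$ and (4) holds. Also $m/(\kappa+\ell)\le\frac43\,m/(wK)\le\frac83\,2^L$. Hence $\Phi(\kappa)\le\kappa\log(5\cdot2^L)\le CN$.

Put $\mu=\min\{\kappa,m\}$. In both cases, for an absolute $c_1>0$,
$$N\log(1/\theta)\ge c_1\Phi(\kappa),\qquad K\le3\mu,\qquad K/\theta^3\le3\kappa/\theta_0^3.$$

We check (5), taking the constant in the hypotheses of Theorem 2 large. First, $N\ge2C_0d$. In the first case this follows from $N=m\ge Cd$, and in the second from $N\ge c\Phi(\kappa)$ and (2). So it suffices to have
$$\tfrac12c_1\Phi(\kappa)\ge C_0\big(\log s+d\log(3\mu)\big).$$
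For $\kappa\le d$ this is immediate from (2). For $\kappa>d$, use $d\log(3\mu)\le d\log(3d/\nu)+\nu\mu$, valid for every $\nu>0$, and $\mu\le\Phi(\kappa)/\log2$. With $\nu=c_1\log2/(4C_0)$, the term $C_0\nu\mu$ is at most half of the left side, and (2) covers the rest.

Take $B$ as in Proposition 2 and set $A=\theta B$, so that $\beta(A)\le1$. Since $\delta_\pm(x,x')\le\delta(x,x')\le2\max\{\|x\|,\|x'\|\}$, inequality (6) bounds both condition numbers by $12K/\theta^3\le C\kappa$. If $\kappa\le m$, then $\theta\ge\theta_0/2$ and $K\le3\kappa$, so (6) gives (3). ∎

#### 4.2.1. Proof of Proposition 2

Set $\gamma=1/160$ and $\eta=\theta/K$. Let $\mathcal Y$ be the union of the sums $\mathcal V+\mathcal V'$, where $\mathcal V,\mathcal V'$ range over the $s$ subspaces that form $\mathcal X$. It contains $\mathcal X$ and all $x\pm x'$ with $x,x'\in\mathcal X$.

In each of these sums choose a maximal $\eta\theta^6$-separated subset of the shell $\{\theta^3\le\|x\|\le1\}$. Let $\mathcal N$ be the union of these nets. Then
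$$|\mathcal N|\le M:=s^2(3K/\theta^7)^{2d}.$$

Define the logarithmic magnitudes
$$p_i(x)=\log\big(|\langle g_i,x\rangle|/\sqrt{w_i}\big)\in[-\infty,\infty).$$
An ordered pair $(i,j)$ with $i\ne j$ is a *collision* for $(u,u')$ if $|p_i(u)-p_j(u')|\le4\eta$. Two collisions are *disjoint* if they have no index in common.

**Lemma 5.** *With probability at least $1/2$, all of the following hold.*

*i) $\sum_i\langle g_i,x\rangle^2\le\theta^{-2}N\|x\|^2$ for all $x\in\mathcal Y$.*

*ii) For each $u\in\mathcal N$, fewer than $\gamma N$ indices satisfy $|\langle g_i,u\rangle|\le2\theta\|u\|$.*

*iii) For all $u,u'\in\mathcal N$, possibly equal, every family of pairwise disjoint collisions for $(u,u')$ has fewer than $\gamma N$ members.*

*Proof.* For i), it suffices to have $\sum_i\langle g_i,x\rangle^2\le N/(4\theta^2)$ on a $1/2$-net of the unit sphere of each $\mathcal V+\mathcal V'$. These nets can be chosen with at most $M$ points in all. A standard normal variable $g$ has $\mathbb Ee^{g^2/4}=\sqrt2$, so the failure probability at one point is at most $2^{N/2}e^{-N/(16\theta^2)}$.

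For ii), the failure probability at one $u$ is at most $2^N(2\theta)^{\gamma N}$.

For iii), fix $u,u'$. The density of $\log|g|$ is $\varphi(t)=\sqrt{2/\pi}\exp(t-e^{2t}/2)$. It is unimodal and bounded by $1/2$. Its sum over any arithmetic progression of step $\frac12\log2$ is therefore at most $2\max\varphi+2/\log2<4$. The density of $p_i(u)$ is a translate of $\varphi$. The shifts lie in such a progression, and each occurs $K$ times. Hence
$$\text{the densities of }p_1(u),\dots,p_N(u)\text{ sum to at most }4K\text{ at every point.}\tag{7}$$

Suppose there are $q=\lceil\gamma N\rceil$ disjoint collisions, and let $I$ be the set of their first indices. Then each $i\in I$ collides with some $j\notin I$.

Now fix a set $I$ of size $q$ and condition on $(g_j)_{j\notin I}$. The events "$i$ collides with some $j\notin I$", for $i\in I$, are then independent. Each says that $p_i(u)$ lies in the same union of at most $N$ intervals of length $8\eta$. By (7), their probabilities sum to at most $32K\eta N=32\theta N$. By the inequality of arithmetic and geometric means, all of them occur with probability at most $(32\theta N/q)^q$. Summing over $I$, the failure probability for $(u,u')$ is at most $2^N(32\theta/\gamma)^{\gamma N}$, provided that $32\theta\le\gamma$.

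For small $\theta_0$, each of the three bounds is at most $\theta^{\gamma N/2}$. The total failure probability is thus at most $3M^2\theta^{\gamma N/2}$. By (5) this is at most $1/2$ when $C_0$ is large. ∎

Assume from now on that the conclusions of Lemma 5 hold. Part i) gives $\beta(B)\le1/\theta$. It remains to prove (6).

*Step 1: passing to the net.* Let $x\in\mathcal Y$ with $\theta^3\le\|x\|\le1$. Choose $u\in\mathcal N$ in the same subspace with $\|x-u\|\le\eta\theta^6$. Call $i$ *regular for $x$* if
$$|\langle g_i,u\rangle|>2\theta\|u\|\qquad\text{and}\qquad|\langle g_i,x-u\rangle|\le\eta\theta^4.$$
By Lemma 5 i), the second condition fails for at most $\theta^2N\le\gamma N$ indices. So at most $2\gamma N$ indices are not regular. For a regular index, $\|u\|\ge\theta^3$ gives $|\langle g_i,x-u\rangle|\le\frac\eta2|\langle g_i,u\rangle|$. Since also $\|x\|\le(1+\theta^4)\|u\|$, we get
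$$|p_i(x)-p_i(u)|\le\eta,\qquad|\langle g_i,x\rangle|\ge\theta\|x\|.\tag{8}$$
By homogeneity it follows that
$$\#\{i:|\langle g_i,z\rangle|<\theta\|z\|\}\le2\gamma N\qquad\text{for every }z\in\mathcal Y.\tag{9}$$

*Step 2: lost measurements.* Fix $S,S'\in\mathcal S_{r,m}$. Let $f_i$ be the fraction of the $w_i$ copies of row $i$ that $S$ keeps. By (4), $\sum_i(1-f_i)\le\ell/w\le3N/4$. Hence
$$\sum_{i\in J}f_i\ge N/8\qquad\text{whenever }J\subset[N],\ |J|\ge7N/8.\tag{10}$$

By symmetry and homogeneity we may assume in (6) that $\|x\|=1\ge\|x'\|$. If $\|x'\|<\theta^3$, then (9) and (10) give $\|SBx\|\ge\theta/\sqrt8$, while $\|S'Bx'\|\le\theta^2$. As $S,S'$ are arbitrary, $\rho_\pm(Bx,Bx')\ge\theta/3-\theta^2\ge\theta^2$, which implies both forms of (6). So assume $\|x'\|\ge\theta^3$.

*Step 3: most rows are isolated.* Let $u,u'$ be the net points of $x,x'$. Take a maximal family of disjoint collisions for $(u,u')$, and another for $(u,u)$. Let $E$ consist of the indices in these two families and the indices that fail to be regular for $x$ or for $x'$. Then $|E|\le8\gamma N$. By maximality and (8), distinct $i,j\notin E$ satisfy
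$$|p_i(x)-p_j(x')|>2\eta,\qquad|p_i(x)-p_j(x)|>2\eta.$$
By the second inequality, for each $j\in E$ there is at most one $i\notin E$ with $|p_i(x)-p_j(x')|\le\eta$.

Remove from $[N]$ the set $E$, these at most $|E|$ further indices, and the exceptional indices in (9) for $z=x-x'$ and $z=x+x'$. The remaining set $J$ has at least $(1-20\gamma)N=7N/8$ elements. Each $i\in J$ satisfies
$$|\langle g_i,x\rangle|\ge\theta,\qquad|\langle g_i,x\pm x'\rangle|\ge\theta\|x\pm x'\|,\qquad|p_i(x)-p_j(x')|>\eta\ \text{ for all }j\ne i.$$

*Step 4: the cost of a matching.* Let $y$ be an entry of $SBx$ that comes from a copy of a row $i\in J$. Let $y'$ be the entry of $S'Bx'$ in the same position.

If $y'$ comes from a zero row or from a row $j\ne i$, then $|y'|/|y|\notin[e^{-\eta},e^\eta]$. Hence
$$|y-y'|\ge\big||y|-|y'|\big|\ge\frac\eta2|y|\ge\frac{\theta\eta}{2\sqrt{Nw_i}}.$$
If $y'$ comes from a copy of row $i$, then
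$$|y-y'|\ge\frac{\theta\,\delta(x,x')}{\sqrt{Nw_i}},\qquad\big||y|-|y'|\big|=\min\{|y-y'|,|y+y'|\}\ge\frac{\theta\,\delta_\pm(x,x')}{\sqrt{Nw_i}}.$$
Row $i$ contributes $f_iw_i$ entries to $SBx$. By (10),
$$\|SBx-S'Bx'\|^2\ge\frac{\theta^2}N\sum_{i\in J}f_i\min\Big\{\frac\eta2,\delta(x,x')\Big\}^2\ge\frac{\theta^4}{32}\min\Big\{\frac1K,\delta(x,x')\Big\}^2.$$
The same bound holds for $\|S|Bx|-S'|Bx'|\|^2$ with $\delta_\pm$ in place of $\delta$. This proves both forms of (6). ∎

### 4.3. Proof of Theorem 3

We find many separated signals whose measurements all lie close to a grid. Such measurements can be described accurately over a small alphabet, and then we count multisets.

Scale $A$ so that $\beta(A)=1$, and identify the given subspace with $\mathbb R^d$. Condition numbers are at least $1$ and the exponent is at most $3/2$. So we may assume that $t$, and hence $d\ge t$, exceeds a large constant. With a small absolute $c_0>0$ fixed below, choose an integer $J\ge1$ such that $T:=2^J$ satisfies $c_0t/2<T\le c_0t$. Put $q=\lfloor T^{d/(2m)}\rfloor\ge1$.

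*Step 1: signals measured near a grid.* Divide the torus $(\mathbb R/\mathbb Z)^m$ into $q^m\le T^{d/2}$ cubes of side $1/q$. Under the map $x\mapsto\sqrt m\,Ax\bmod\mathbb Z^m$, the preimage $\Omega\subset\mathbb R^d$ of some cube fills at least a fraction $T^{-d/2}$ of the ball of radius $T$ about the origin.

Normalize volume so that the unit ball has volume $1$. Let $v_j>0$ be the supremum, over all balls of radius $2^j$, of the volume of the part of $\Omega$ in the ball. Then $v_0\le1$ and $v_J\ge2^{Jd/2}$. So $v_{j+1}\ge2^{d/2}v_j$ for some $0\le j<J$. Put $R=2^j$.

Choose a ball of radius $2R$ in which $\Omega$ has volume at least $v_{j+1}/2$, and take a maximal $R$-separated subset of this part of $\Omega$. The balls of radius $R$ about its points cover that part, so it has at least $2^{d/2-1}$ points. Translate the subset so that one of its points is $0$.

For each point $x$ of the translated set, at most one point $x'$ of it has $\|x+x'\|<R/2$. Discarding at most half of the points, we obtain a set $P$ with $|P|\ge2^{d/2-2}$ and pairwise $\delta_\pm$-distances at least $R/2$. Each $x\in P$ is a difference of two points of $\Omega$ in the ball. Therefore
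$$\|x\|\le4R,\qquad\sqrt m\,Ax=z(x)+\xi(x),\qquad z(x)\in\mathbb Z^m,\quad\|\xi(x)\|_\infty\le1/q.$$

*Step 2: counting.* Let $Q=T/R$, which is an integer, and define entrywise
$$u(x)=3Q\,z(x)+\lfloor Qq\,\xi(x)\rfloor\in\mathbb Z^m.$$
The entries of the second summand lie in $[-Q,Q]$. So each entry of $u(x)$ determines the corresponding entry of both summands. Moreover $\|z(x)\|\le5R\sqrt m$, whence $\|u(x)\|\le16T\sqrt m$.

By Lemma 2 ii), the number of possible multisets of entries of $u(x)$ is at most
$$\exp\big(C(256\,mT^2)^{1/3}\big)\le\exp\big(C(256\,c_0^2)^{1/3}d\big).$$
Fix $c_0$ so that this is at most $2^{d/4}$, which is less than $|P|$. Then there are distinct $x,x'\in P$ such that $u(x')$ is a permutation of $u(x)$. The same permutation matches the entries of $\sqrt m\,Ax$ and $\sqrt m\,Ax'$ to within $1/(Qq)$. Thus
$$\rho(Ax,Ax')\le\frac1{Qq}=\frac R{Tq},\qquad\delta_\pm(x,x')\ge\frac R2.$$
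Both condition numbers are therefore at least $Tq/2\ge T^{1+d/(2m)}/4\ge c\,t^{1+d/(2m)}$. ∎

### 4.4. Proof of Theorem 4

By Theorem 1 and Lemma 3, there is an absolute $a>0$ such that
$$\kappa^*\le\kappa\quad\Rightarrow\quad\Phi(\kappa)\ge a\,h_0,\qquad\text{where }h_0:=k\log(en/k).\tag{11}$$
The set $\Sigma_k$ is a union of $s=\binom nk$ subspaces of dimension $k$, and $\log s\le h_0$.

*Parts i) and ii).* Since $\log s+k\log(2k)\le2h$, condition (2) holds once $\Phi(\kappa)$ is a large enough multiple of $h$. Theorem 2 and Lemma 4 iii) give the upper bounds. For $n\ge k^2$ we have $h_0\ge h/2$. So (11) with $\kappa=\kappa^*$ and Lemma 4 ii) give the lower bounds.

*Part iii).* We may assume $\kappa<ah_0/2$. Suppose that $\kappa^*\le\kappa$. If $\kappa\ge m$, then $\Phi(\kappa)\le m\log(4\kappa/m)\le2\kappa<ah_0$, contrary to (11). So $\kappa<m$, and (11) gives
$$\frac m{\kappa+\ell}\ge e^{ah_0/\kappa}-3\ge e^{ah_0/(2\kappa)}.$$
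This is the first implication.

For the second, let $C_2\ge3$ serve as every constant $C$ in Theorem 2, and assume $\kappa\ge C_2$. Put $\kappa'=\kappa/C_2$. Suppose that $m\ge(\kappa+\ell)(\kappa n/k)^{2C_2^2k/\kappa}$. Then $m\ge\kappa e^{C_2k/\kappa}\ge\max\{\kappa,C_2k\}$, and
$$\Phi(\kappa')\ge\kappa'\log\frac m{\kappa+\ell}\ge2C_2k\log\frac{\kappa n}k\ge C_2\big(h_0+k\log(2\kappa')\big).$$
Theorem 2 gives $\kappa^*\le C_2\kappa'=\kappa$. ∎

### 4.5. Proof of Theorem 5

In i), the lower bound follows from Theorem 1, Lemma 3 and Lemma 4 ii) with $h=n$. The upper bound follows from Theorem 2 with $s=1$ and $d=n$, and Lemma 4 iii) with $h=n\log(en)$.

In ii), put $\alpha=n/m\le1$. The hypothesis gives $m/n\le\log n\le n^{\alpha/4}$. So $t\ge n^{1-\alpha/8}$ in Theorem 3, and the lower bound follows from $(1-\alpha/8)(1+\alpha/2)\ge1+\alpha/4$. Theorem 2 applies with $\kappa=m(2n)^{C\alpha}$, by Lemma 4 iii). Since $m\le n^{1+\alpha/4}$, this gives the upper bound. ∎

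### 4.6. Proof of Corollary 1

For i), inequality (3) gives
$$c\min\{\|\hat x-x^*\|,\|x^*\|/\kappa\}\le\rho(Ax^*,A\hat x)\le2\|\epsilon\|.$$
If $2\|\epsilon\|<c\|x^*\|/\kappa$, the minimum must be its first term.

For ii), take $x,x'$ from Theorem 1 and $S,S'$ attaining $\rho(Ax,Ax')$. The midpoint of $SAx$ and $S'Ax'$ is an observation of either signal with noise of norm at most $1/(32\kappa)$. The output of the decoder on this midpoint is at distance at least $1/16$ from one of the two signals. Both signals have norms in $[1/2,1]$, and the claim follows. ∎

## 5. Appendix

### 5.1. Proof of Lemma 2

For i), weight a sequence with sum $\sigma$ by $e^{b-\sigma/\kappa}$, which is at least $1$ when $\sigma\le\kappa b$. The generating function of partitions with at most $b$ parts bounds the count by
$$e^b\prod_{i=1}^b\frac1{1-e^{-i/\kappa}}\le e^b\prod_{i=1}^b\Big(1+\frac\kappa i\Big)\le e^b\frac{(b+\kappa)^b}{b!}\le\big(e^2(1+\kappa/b)\big)^b.$$

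For ii), the multiset is determined by the multiplicities of its nonzero elements. So for every $\lambda>0$ the count is at most
$$e^{\lambda D}\prod_{j\ge1}(1-e^{-\lambda j^2})^{-2}\le\exp\Big(\lambda D+\frac2{\sqrt\lambda}\int_0^\infty-\log(1-e^{-x^2})\,dx\Big).$$
The integral is finite. Take $\lambda=D^{-2/3}$. ∎

### 5.2. Proof of Lemma 3

Let $P$ be a maximal subset of $\{x\in\mathbb R^n:1/2\le\|x\|\le1\}$ with pairwise $\delta_\pm$-distances at least $1/8$. The balls of radius $1/8$ about the points of $P\cup-P$ cover this shell. Hence $2|P|8^{-n}\ge1/2$, and $|P|\ge2^n$. The same argument in a coordinate subspace gives $H(\Sigma_k)\ge k\log2$.

A random $k$-subset of $[n]$ meets a fixed one in at least $k/2$ elements with probability at most $2^k(k/n)^{k/2}$. A greedy choice therefore gives at least $(n/(4k))^{k/2}$ subsets with pairwise intersections smaller than $k/2$. Their normalized indicator vectors have pairwise $\delta_\pm$-distances at least $1$. So $H(\Sigma_k)\ge\frac k2\log\frac n{4k}$. Combining the two bounds,
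$$k\log\frac{en}k=k\log\frac n{4k}+k\log(4e)\le6H(\Sigma_k).\qquad∎$$

### 5.3. Proof of Lemma 4

For i), the factor $\min\{\kappa,m\}$ grows by at most a factor $\lambda$. So does the logarithm, because $2+\lambda x+y\le(2+x+y)^\lambda$ for $x,y\ge0$ by Bernoulli's inequality.

For the other parts put $z=m/(h+\ell)$ and $\Lambda=\log(2+z)$, so that $\Psi(h)=1+h/\Lambda\le3h$. We use $\log x\le\sqrt x$.

For ii), first let $h\le m$. If $\kappa\ge h$, then $\kappa\ge\Psi(h)/3$. Otherwise
$$ah\le\kappa\log\Big(3+\frac h\kappa z\Big)\le\kappa\log\frac{2h}\kappa+\kappa\Lambda\le\sqrt{2h\kappa}+\kappa\Lambda.$$
So $\kappa\ge a^2h/8$ or $\kappa\ge ah/(2\Lambda)$. Together with $\kappa\ge1$, either inequality gives the claim.

Now let $h\ge m$. If $\kappa\ge m$, then $ah\le m\log(4\kappa/m)$, that is, $\kappa\ge\frac14me^{ah/m}$. If $\kappa<m$, then $ah\le\kappa\log(4m/\kappa)\le2\sqrt{m\kappa}$. This gives both $\kappa\ge a^2m/4$ and $ah/m\le2$, and the claim follows.

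For iii), the first assertion holds because $\Phi(\kappa)\ge m\log(\kappa/m)$ for $\kappa\ge m$. Let $h\le m$, and choose $\lambda\ge1$, depending only on $a$, with $\lambda\ge a(1+\log_2(3\lambda))$. If $\lambda\Psi(h)>m$, take $\kappa'=me^{ah/m}\le e^a\lambda\Psi(h)$. Otherwise take $\kappa'=\lambda\Psi(h)\le\min\{m,3\lambda h\}$. Then
$$\Phi(\kappa')\ge\frac{\lambda h}\Lambda\log\Big(2+\frac z{3\lambda}\Big)\ge\frac{\lambda h}{1+\log_2(3\lambda)}\ge ah,$$
where the middle step uses $\Lambda\le\log(3\lambda)+\log(2+z/(3\lambda))$. ∎

## References

[1] L. Peng and M. C. Tsakiris, Homomorphic sensing of subspace arrangements, *Appl. Comput. Harmon. Anal.* 55 (2021). arXiv:2006.05158.

[2] M. C. Tsakiris and L. Peng, Homomorphic sensing, *ICML*, 2019. arXiv:1901.07852.

[3] J. Unnikrishnan, S. Haghighatshoar and M. Vetterli, Unlabeled sensing with random linear measurements, *IEEE Trans. Inform. Theory* 64 (2018). arXiv:1512.00115.

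[4] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, A simple proof of the restricted isometry property for random matrices, *Constr. Approx.* 28 (2008).

[5] V. Voroninski and Z. Xu, A strong restricted isometry property, with an application to phaseless compressed sensing, *Appl. Comput. Harmon. Anal.* 40 (2016).

[6] A. Pananjady, M. J. Wainwright and T. A. Courtade, Linear regression with an unknown permutation: statistical and computational limits. arXiv:1608.02902.

[7] L. Lufkin, Y. Wu and J. Xu, Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693.

[8] D. Hsu, K. Shi and X. Sun, Linear regression without correspondence, *NIPS*, 2017. arXiv:1705.07048.

[9] S. Gong, Y. Wu and J. Xu, The broken-sample problem revisited II: detecting hidden linear dependencies. arXiv:2611.29186.

[10] H. Zhang and P. Li, Sparse recovery with shuffled labels: statistical limits and practical estimators. arXiv:2303.11233.

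[11] S. Haghighatshoar and G. Caire, Signal recovery from unlabeled samples, *IEEE Trans. Signal Process.* 66 (2018). arXiv:1701.08701.

[12] M. Kovačević and V. Y. F. Tan, Codes in the space of multisets: coding for permutation channels with impairments, *IEEE Trans. Inform. Theory* 64 (2018).

[13] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[14] S. Chatterjee, A. Guntuboyina and B. Sen, On matrix estimation under monotonicity constraints, *Bernoulli* 24 (2018). arXiv:1506.03430.

[15] B. Kloeckner, A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces, *J. Topol. Anal.* 4 (2012).

[16] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.
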